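# An alternating linearization level method and the price of proximal access in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the sum of two convex functions. The first has its domain in a known ball and is accessed through proximal subproblems. The second is given by an oracle and has $\nu$-Hölder subgradients in the Euclidean norm, with known $\nu\in[0,1]$ and a known constant. Let $N$ be the number of oracle calls needed by the best deterministic method designed with complete knowledge of the first function. We give a single method that, for every first function, needs $O((N+1)^\kappa)$ calls and subproblems up to dimension-free logarithmic factors, where $\kappa=(3+5\nu)/(1+3\nu)$. No smaller exponent is possible for the number of calls, even with randomization and any number of subproblems subexponential in the dimension. Thus the worst-case price of proximal access is cubic for nonsmooth problems and quadratic for smooth ones. For $\nu=0$ the method also tolerates oracle errors of unknown size and recovers primal solutions in Lagrangian relaxation.

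## 1 Introduction

This paper concerns the number of oracle calls needed for the problem
$$\theta_*:=\inf\{\theta(\cdot):=\sigma(\cdot)+\pi(\cdot)\}.\tag{1.1}$$
Here $\sigma:\mathbb R^m\to(-\infty,\infty]$ is closed proper convex. We know a point $u^1\in C:=\operatorname{dom}\sigma$ and a radius $R$ such that $C$ lies in the Euclidean ball $B:=B(u^1,R)$. For given $\nu\in[0,1]$ and $H>0$, the function $\pi$ belongs to the class $\Pi$ of finite convex functions on $\mathbb R^m$ with
$$|g-g'|\le H|u-u'|^\nu\quad\text{for all }g\in\partial\pi(u),\ g'\in\partial\pi(u').$$
For $\nu=0$ this means that the set of all subgradients has diameter at most $H$. At a point $x$, an oracle returns $\pi(x)$ and some $g\in\partial\pi(x)$. The linearization $\pi_x(\cdot):=\pi(x)+\langle g,\cdot-x\rangle$ satisfies
$$\pi_x(\cdot)\le\pi(\cdot)\le\pi_x(\cdot)+H|\cdot-x|^{1+\nu}.\tag{1.2}$$
We seek an *$\varepsilon$-solution*, that is, a point $y$ with $\theta(y)\le\theta_*+\varepsilon$.

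The alternating linearization bundle method of Kiwiel [8] handles $\sigma$ through subproblems
$$\min\ \sigma(\cdot)+a(\cdot)+\tfrac1{2t}|\cdot-z|^2,\tag{1.3}$$
where $a$ is an affine model of $\pi$ and $t>0$. Proximal gradient methods do the same. Kiwiel's work responded to that of Babonneau and Vial [1], who built the explicit form of $\sigma$ into a cutting plane method. His experiments on multicommodity flows suggested that subproblems (1.3) exploit $\sigma$ equally well. We ask how far this is true in general: how many oracle calls are lost by solving subproblems for $\sigma$ instead of knowing $\sigma$?

Let $N=N(\sigma,\nu,H,\varepsilon)$ be the least number of oracle calls with which some deterministic method, designed for this particular $\sigma$, finds an $\varepsilon$-solution for every $\pi\in\Pi$. Such a method may call the oracle anywhere in $\mathbb R^m$, and its other computations are free.

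In contrast, a *proximal method* receives only $m,\nu,H,R,u^1$ and $\varepsilon$. It learns about $\sigma$ by solving *subproblems*: it chooses a finite strictly convex function $q$, and obtains the minimizer of $\sigma+q$ and the value of $\sigma$ there. Put
$$\kappa:=\frac{3+5\nu}{1+3\nu}\in[2,3],\qquad \Lambda:=\ln\bigl(3+HR^{1+\nu}/\varepsilon\bigr).$$

Our first result (Theorem 3.3) is a deterministic proximal method that, for every $\sigma$ as above, finds an $\varepsilon$-solution with
$$O\bigl((N+1)^\kappa\Lambda^4\bigr)\text{ oracle calls and }O\bigl((N+1)^\kappa\Lambda^5\bigr)\text{ subproblems (1.3)}.\tag{1.4}$$
The constants are absolute, the method does not know $N$, and it calls the oracle only in $C$.

Our second result (Theorem 4.1) shows that $\kappa$ cannot be lowered. For certain indicator functions $\sigma$ in high dimension, every randomized proximal method needs $\Omega(N^\kappa)$ oracle calls, unless it solves exponentially many subproblems. The exact exponent is therefore $3$ for $\nu=0$ and $2$ for $\nu=1$.

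The classical bound for (1.1) is $O(1+(HR^{1+\nu}/\varepsilon)^{2/(1+3\nu)})$ calls [16]. It is optimal when $\sigma$ is the indicator of a Euclidean ball of high dimension [7, 15], but it ignores the shape of $\sigma$. Polynomially better rates were recently obtained for $\ell_p$-balls with $p<2$ by Bullins, Guzmán, Martínez-Rubio and Molina [5, 14], and for the $\ell_1$-ball by Loginov et al. [12]. The paper [5] also bounds the nonsmooth complexity over a general known set by a sequential fat-shattering dimension. These results use geometric information about the feasible set that is available in advance. We know of no earlier proximal method shown to be polynomially close to $N$ for every $\sigma$, and of no earlier polynomial separation between the two kinds of access.

We borrow several tools. Replacing $\sigma$ by the linearization produced by (1.3) comes from [8, 9], and the phase structure comes from level methods [10, 11]. The alternative between a deep cut and an accelerated descent step follows [12, 14]. Our trial centers are centers of gravity for log-concave weights, as in [6], and we enlarge subspaces greedily, as in [4]. The hard functions adapt those of [7, 15], with the randomization of [18]. The new points are a bound on the number of enlargements in terms of $N$, and a family of sets whose shape is useful but is not revealed by subproblems.

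Sect. 2 states the method, and Sect. 3 proves (1.4). The matching lower bound is in Sect. 4. Inexact oracles and approximate centers are treated in Sect. 5, and primal recovery in Sect. 6.

## 2 The alternating linearization level method

### 2.1 Phases and cuts

A *phase* starts with a point $y\in C$, numbers $\ell$ and $\lambda>0$, and a convex combination $\bar\pi$ of oracle linearizations such that
$$\sigma+\bar\pi\ge\ell\quad\text{and}\quad\theta(y)\le\ell+5\lambda.\tag{2.1}$$
In particular, $y$ is a $5\lambda$-solution. The data $\bar\pi,\ell,\lambda$ stay fixed during the phase.

The phase updates $y$, an upper bound $U\ge\theta(y)$ and a localizer $P$. Initially $U:=\ell+5\lambda$ and $P:=D$, where $D$ is a compact convex set with $C\subset D\subset B$. We take $D=B$ except in Sect. 4.3. A *cut* is an update
$$P:=\{v\in P:\bar\sigma(v)+a(v)\le\ell+\lambda\},\tag{2.2}$$
where $\bar\sigma\le\sigma$ is affine and $a$ is either $\bar\pi$ or an oracle linearization. The phase is *complete* as soon as $U\le\ell+4\lambda$ or $P=\emptyset$.

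**Lemma 2.1**
1. *One oracle call and one subproblem (1.3) give (2.1) with $\lambda=\frac25HR^{1+\nu}$.*
2. *A complete phase gives (2.1) with $\lambda$ replaced by $\frac45\lambda$, without further calls or subproblems.*

*Proof.* (1) Let $\bar\pi:=\pi_{u^1}$. Solve (1.3) with $a=\bar\pi$, $z=u^1$ and $R^2/2t=HR^{1+\nu}$. Let $y$ be the solution and $\phi$ the optimal value. Since $C\subset B$, we have $\sigma+\bar\pi\ge\ell:=\phi-HR^{1+\nu}$. By (1.2), $\theta(y)\le\phi+HR^{1+\nu}$.

(2) If $U\le\ell+4\lambda$, keep $\bar\pi$ and $\ell$. If $P=\emptyset$, the cuts satisfy $\max_i(\bar\sigma_i+a_i)>\ell+\lambda$ on $D$. The minimax theorem gives convex weights $\omega_i$ with $\sum_i\omega_i(\bar\sigma_i+a_i)\ge\ell+\lambda$ on $D\supset C$. Replace $\bar\pi$ by $\sum_i\omega_ia_i$ and $\ell$ by $\ell+\lambda$. ∎

To *test* an affine function $a$ at a center $z$ with *depth* $\delta>0$, we solve (1.3) with $t:=\delta^2/2\lambda$. Let $u$ be the solution and $\phi$ the optimal value. The optimality condition gives
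$$\bar\sigma(\cdot):=\sigma(u)+\langle (z-u)/t-\nabla a,\ \cdot-u\rangle\le\sigma(\cdot).$$
If $\phi\ge\ell+2\lambda$, we make the cut (2.2) and say that the test *cuts*.

The following procedure uses a weight $\alpha\in(0,1]$ and the depth
$$\delta:=\bigl(\lambda/(4H\alpha^\nu)\bigr)^{1/(1+\nu)}.\tag{2.3}$$
It is interrupted if the phase becomes complete.

**Procedure 2.2** (Separation of a center $z$)
1. Test $\bar\pi$ at $z$. If the test cuts, exit. Otherwise let $u$ be its solution.
2. Call the oracle at $x:=(1-\alpha)y+\alpha u$, and test $\pi_x$ at $z$. If the test cuts, exit. Otherwise let $u^+$ be its solution.
3. (*Descent step.*) Set $y:=(1-\alpha)y+\alpha u^+$ and $U:=(1-\alpha)U+\alpha(\ell+3\lambda)$. Go to (2).

**Lemma 2.3**
1. *After a test with depth $\delta$ that cuts, $|v-z|\ge\delta$ for all $v\in P$.*
2. *If a test of $\bar\pi$ with depth $\delta$ does not cut, its solution satisfies $\sigma(u)+\bar\pi(u)<\ell+2\lambda$ and $|u-z|<\sqrt2\,\delta$.*
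3. *Descent steps preserve $\theta(y)\le U$. If a phase runs Procedure 2.2 $J$ times with the same $\alpha$, these runs make at most $J+1+1/\alpha$ oracle calls, all in $C$.*

*Proof.* (1) The quadratic $\bar\sigma+a+\lambda|\cdot-z|^2/\delta^2$ has zero gradient and value $\phi$ at $u$. Hence for $v\in P$ we get $\lambda|v-z|^2/\delta^2\ge\phi-(\ell+\lambda)\ge\lambda$.

(2) Combine $\sigma(u)+\bar\pi(u)+\lambda|u-z|^2/\delta^2<\ell+2\lambda$ with (2.1).

(3) Let $y^+$ be the new point and $s:=|u^+-z|/\delta$. The test of $\pi_x$ did not cut, so $\sigma(u^+)+\pi_x(u^+)<\ell+2\lambda-\lambda s^2$. By (2), $|y^+-x|=\alpha|u^+-u|\le\alpha\delta(s+\sqrt2)$. Then (2.3) gives
$$H|y^+-x|^{1+\nu}\le\tfrac14\alpha\lambda(s+\sqrt2)^2\le\alpha\lambda(s^2/2+1).$$
By (1.2) and the convexity of $\sigma+\pi_x\le\theta$,
$$\theta(y^+)\le(1-\alpha)\theta(y)+\alpha(\ell+2\lambda-\lambda s^2)+\alpha\lambda(s^2/2+1)\le(1-\alpha)U+\alpha(\ell+3\lambda).$$
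Each descent step starts with $U>\ell+4\lambda$ and lowers $U$ by more than $\alpha\lambda$. So a phase has at most $1+1/\alpha$ such steps. In each run, only the last oracle call can fail to produce one. Finally, $x\in C$ because $y,u\in C$. ∎

### 2.2 Trial centers

Let $\mu$ be a probability measure on $\mathbb R^m$ with a positive log-concave density. A *sweep* with measure $\mu$ and depth $\delta$ starts from $Q_0:=\mathbb R^m$. Its $j$th step is as follows.

- Let $z_j$ be the centroid of the restriction of $\mu$ to $Q_{j-1}$.
- If $\operatorname{dist}(z_j,P)<\delta$, call a routine that cuts $P$ so that $\operatorname{dist}(z_j,P)\ge\delta$, or else interrupts the sweep.
- If $P\ne\emptyset$, let $d_j$ be the unit vector pointing to $z_j$ from its projection on $P$, and set $Q_j:=\{v\in Q_{j-1}:\langle d_j,v-z_j\rangle\le0\}$.

We use two kinds of measures, both with $b:=\delta/8$. For an affine subspace $F\ni u^1$, let $\mu_{F,\delta}$ be the Gaussian measure with mean $u^1$, standard deviation $R+b$ in the directions of $F$, and standard deviation $b$ in the orthogonal directions. A *Laplace measure* has density $\prod_i(2b_i)^{-1}e^{-|v_i|/b_i}$ in some orthonormal basis, with scales $b_i\ge b$. It will be needed only in Sect. 4.3.

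**Lemma 2.4** *Suppose that $P\neq\emptyset$ after $J$ steps of a sweep, and let $\operatorname{dist}(v,P)\le\delta/2$.*
1. *If $\mu=\mu_{F,\delta}$, $\dim F=k$ and $v\in B$, then*
$$J\le2+128\operatorname{dist}(v,F)^2/\delta^2+4k\ln(1+8R/\delta).$$
2. *If $\mu$ is a Laplace measure, then $J\le4\sum_i\bigl(|v_i|/b_i+\ln(b_i/b)\bigr)$.*

*Proof.* Every halfspace containing the centroid of a log-concave probability measure has mass at least $1/e$ (Grünbaum's inequality; see [13]). Therefore
$$\mu(Q_J)\le(2/3)^J\le e^{-3J/8}.\tag{2.4}$$
Since $P$ only shrinks, $\langle d_j,\cdot-z_j\rangle\le-\delta$ on $P$ for all $j\le J$. Hence $Q_J\supset v+S$, where
$$S:=\{w:|\langle d_j,w\rangle|\le4b\text{ for }j\le J\}.$$

Let $\mu_0$ be the law of a vector $W$ with independent coordinates, centered normal with variance $b^2$ in case (1), and Laplace with scale $b$ in case (2). A Laplace coordinate can be written as $b\sqrt{2E}\,Z$, with $E$ standard exponential and $Z$ independent standard normal. So in both cases $W$ is a mixture of centered Gaussian vectors, and the conditional variance $s_j^2$ of $\langle d_j,W\rangle$ satisfies $\mathbb E s_j^2\le2b^2$.

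Šidák's inequality [17] states that $\Pr(|X_j|\le c_j\ \forall j)\ge\prod_j\Pr(|X_j|\le c_j)$ for every centered Gaussian vector $X$. If $\varphi$ is the standard normal density, then $\Pr(|Z|\le c)\ge2c\varphi(c)$ and $\Pr(|Z|>c)\le2\varphi(c)/c$. Thus $\Pr(|Z|\le c)\ge(1+c^{-2})^{-1}\ge e^{-1/c^2}$. With Jensen's inequality, these facts give
$$\mu_0(S)\ge\mathbb E\exp\Bigl(-\sum_{j\le J}s_j^2/16b^2\Bigr)\ge e^{-J/8}.\tag{2.5}$$
By (2.4) and (2.5), any bound $\mu(v+S)\ge e^{-\gamma}\mu_0(S)$ implies $J\le4\gamma$.

In case (2), comparing densities pointwise gives this bound with $\gamma=\sum_i(|v_i|/b_i+\ln(b_i/b))$.

In case (1), let $\Sigma$ be the covariance of $\mu$. Since $S=-S$ and $\cosh\ge1$,
$$\mu(v+S)\ge\exp\bigl(-\tfrac12\langle v-u^1,\Sigma^{-1}(v-u^1)\rangle\bigr)\,\mu(u^1+S).$$
The inner product is at most $1+\operatorname{dist}(v,F)^2/b^2$. Comparing densities gives $\mu(u^1+S)\ge(1+R/b)^{-k}\mu_0(S)$. So we may take $\gamma=\frac12+\operatorname{dist}(v,F)^2/2b^2+k\ln(1+R/b)$. ∎

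### 2.3 The algorithm

The method keeps a guess $n$ for $N$. Given $n$ and $\lambda$, it uses the depth (2.3) and
$$\alpha:=\begin{cases}n^{-\kappa}&\text{if }\nu>0,\\ 1&\text{if }\nu=0,\end{cases}\qquad r:=4n\bigl(128\lambda n^\nu/H\bigr)^{1/(1+\nu)}.\tag{2.6}$$
Since $\kappa-1=2(1+\nu)/(1+3\nu)$, we have
$$r/\delta=4\cdot512^{1/(1+\nu)}\,n^{(\kappa-1)/2}\ge6.\tag{2.7}$$

**Algorithm 2.5**

**Step 0** (*Initial bounds*). Obtain (2.1) by Lemma 2.1(1). Set $n:=1$.

**Step 1** (*New phase*). If $5\lambda\le\varepsilon$, stop and return $y$. Otherwise set $U:=\ell+5\lambda$, $P:=B$, $F:=\{u^1\}$, $k:=0$, and compute $\alpha,\delta,r$. Whenever the phase becomes complete below, go at once to Step 5.

**Step 2** (*Oracle sweep*). Let $J$ be the least integer greater than $2+512r^2/\delta^2+4k\ln(1+8R/\delta)$. Make $J$ steps of a sweep with measure $\mu_{F,\delta}$ and depth $\delta$, using Procedure 2.2 as the routine.

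**Step 3** (*Search for a new direction*). For $i=1,2,\dots$, make $J$ steps of a sweep with depth $\delta_i:=2^i\delta$ and measure $\mu_{F,\delta_i}$. The routine is a single test of $\bar\pi$ with depth $\delta_i$. If such a test does not cut, go to Step 4 with its solution $u$.

**Step 4** (*Subspace update*). Set $F:=\operatorname{aff}(F\cup\{u\})$ and $k:=k+1$. If $k\ge1+n\log_2(4R/r)$, abandon the phase, double $n$ and go to Step 1. Otherwise go to Step 2.

**Step 5** (*Gap reduction*). Update $\bar\pi,\ell,\lambda$ by Lemma 2.1(2), and go to Step 1.

Step 2 removes a neighborhood of $F$ from the localizer. Step 3 makes no oracle calls. It either empties the localizer or finds a point far from $F$ at which $\sigma+\bar\pi$ is small. We show next that many such points can exist only if $\sigma$ is hard for every deterministic method.

## 3 Efficiency

**Lemma 3.1** *Step 3 begins its $i$th sweep only if $2^ir<R$. Each point $u$ passed to Step 4 satisfies*
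$$\sigma(u)+\bar\pi(u)\le\ell+2\lambda\quad\text{and}\quad r\le\operatorname{dist}(u,F)\le R.$$

*Proof.* Give the sweep of Step 2 the index $0$. By Lemma 2.4(1) and the choice of $J$, after sweep $i-1$ every $v\in P$ has $\operatorname{dist}(v,F)>2^ir$. Since $P\subset B$ and $u^1\in F$, the first claim follows.

Suppose that a test at $z$ in sweep $i\ge1$ does not cut. It was made because $\operatorname{dist}(z,P)<\delta_i$. Lemma 2.3(2) gives the bound on $\sigma(u)+\bar\pi(u)$, as well as $\operatorname{dist}(u,P)<3\delta_i$. Hence $\operatorname{dist}(u,F)\ge2^i(r-3\delta)\ge r$ by (2.7). The upper bound holds because $u\in C\subset B$. ∎

Both lower bound constructions in this paper use the Moreau envelope of a convex $1$-Lipschitz function $\psi$,
$$\psi^\rho(x):=\min_v\bigl\{\psi(v)+|v-x|^2/2\rho\bigr\}.$$
It is convex and differentiable, its gradient is bounded by $1$ and is $(1/\rho)$-Lipschitz, and the minimizer lies in $B(x,\rho)$. We shall use the following standard consequences.

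- **(M1)** $\psi-\rho/2\le\psi^\rho\le\psi$.
- **(M2)** $\nabla\psi^\rho$ is $\nu$-Hölder with constant $2\rho^{-\nu}$.
- **(M3)** The value and gradient of $\psi^\rho$ at $x$ depend only on the restriction of $\psi$ to $B(x,\rho)$.

**Lemma 3.2** *If Step 4 abandons a phase with guess $n$, then $N\ge n$.*

*Proof.* We first extract a large simplex from the points $u_0,\dots,u_{k-1}$ passed to Step 4 in this phase. Let $v_i:=u_i-u_0$ for $1\le i<k$. By Lemma 3.1, $|v_i|\le2R$, and each $v_i$ is at distance at least $r$ from the span of its predecessors.

For $I\subset\{1,\dots,k-1\}$, let $V(I)$ be the $|I|$-dimensional volume of the parallelepiped spanned by $\{v_i\}_{i\in I}$, divided by $(r/2)^{|I|}$. Put $V(\emptyset):=1$. If $I$ maximizes $V$, then
$$2^{k-1}\le V(I)\le(4R/r)^{|I|}.$$
The test of Step 4 now gives $|I|\ge n$. Removing an index from $I$ cannot increase $V$, so each $v_i$ with $i\in I$ is at distance at least $r/2$ from the span of the others.

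Keep $n$ of these vectors and rename them $v_1,\dots,v_n$. There are vectors $c_i$ with $|c_i|\le1$, $\langle c_i,v_i\rangle=r/2$ and $\langle c_i,v_j\rangle=0$ for $j\ne i$. Put
$$w:=r/4n,\qquad h_i(\cdot):=\langle c_i,\cdot-u_0\rangle-w.$$
For any signs $s\in\{\pm1\}^n$, the point $u_s:=u_0+\frac1n\sum_{i:s_i=-1}v_i$ is a convex combination of $u_0,\dots,u_{k-1}$. Hence
$$s_ih_i(u_s)=-w\ \text{ for all }i,\qquad\sigma(u_s)+\bar\pi(u_s)\le\ell+2\lambda.\tag{3.1}$$

Now consider a deterministic method that makes at most $n-1$ calls. We may assume that it calls the oracle at $x_1,\dots,x_{n-1}$ and returns $x_n$. Let $\tau:=w/2n$, $\rho:=\tau/2$ and $\beta:=H\rho^\nu/2$.

When $x_j$ is produced, choose an unused index $i_j$ that maximizes $|h_i(x_j)|$, and a sign with $s_{i_j}h_{i_j}(x_j)\ge0$. Define
$$\psi_j:=\max_{l\le j}\bigl\{s_{i_l}h_{i_l}-(l-1)\tau\bigr\}.$$
For $j<n$, answer with the value and gradient of $\bar\pi+\beta\psi_j^\rho$ at $x_j$.

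At $x_j$, the $j$th piece exceeds every later piece by at least $\tau$. Thus $\psi_n=\psi_j$ on $B(x_j,\rho)$. By (M3), all answers are those of the single function $\pi':=\bar\pi+\beta\psi_n^\rho$, which lies in $\Pi$ by (M2).

By (M1), $\psi_n^\rho(x_n)\ge-(n-1)\tau-\rho/2\ge-w/2$. Hence (2.1) and (3.1) give
$$(\sigma+\pi')(x_n)\ge\ell-\beta w/2,\qquad(\sigma+\pi')(u_s)\le\ell+2\lambda-\beta w.$$
By (2.6), $\beta w\ge Hw^{1+\nu}/8n^\nu=16\lambda$. So the error of $x_n$ is at least $6\lambda$, which exceeds $\varepsilon$ by Step 1. ∎

**Theorem 3.3** *Let $\sigma$ be closed proper convex with $u^1\in C\subset B(u^1,R)$, and let $\pi\in\Pi$. Then Algorithm 2.5 returns an $\varepsilon$-solution after $O((N+1)^\kappa\Lambda^4)$ oracle calls, all in $C$, and $O((N+1)^\kappa\Lambda^5)$ subproblems (1.3). The constants are absolute.*

*Proof.* The returned point is an $\varepsilon$-solution by (2.1). In every phase $\lambda>\varepsilon/5$, and $n$ is doubled only if $r\le R$. So $n$ is bounded in terms of $H,R,\varepsilon$ alone. Moreover, $n\le\max\{1,2N\}$ by Lemma 3.2.

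Consider a phase with guess $n$. By (2.3), $\ln(1+8R/\delta)=O(\Lambda)$. Since $r\ge\delta$, Step 4 keeps $k=O(n\Lambda)$, so Step 2 is entered $O(n\Lambda)$ times. By (2.7) and $\kappa\ge2$,
$$J=O(n^{\kappa-1}+n\Lambda^2)=O(n^{\kappa-1}\Lambda^2).$$
Since $1/\alpha\le n^\kappa$, Lemma 2.3(3) bounds the oracle calls of the phase by $O(n^\kappa\Lambda^3)$. The same bound holds for the subproblems of Step 2. By Lemma 3.1, each visit to Step 3 makes $O(\Lambda)$ sweeps, so the phase solves $O(n^\kappa\Lambda^4)$ subproblems in all.

By Lemma 2.1 there are $O(\Lambda)$ complete phases. The abandoned phases have $n=1,2,4,\dots$, so their bounds form a geometric series. Summing proves the theorem. ∎

## 4 Optimality of the exponent

### 4.1 The hard instances

Let $T\ge2^{14}$ be a power of two and $m>T$. Set
$$\eta:=\frac1{16T^2},\quad\tau:=\frac1{16T},\quad\rho:=\frac\tau2,\qquad u^1:=0,\quad R:=\sqrt T,\quad H:=2(32T)^\nu,\quad\varepsilon:=\frac14.\tag{4.1}$$
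For an orthonormal system $G=(g_1,\dots,g_T)$ in $\mathbb R^m$, let $p_0:=0$ and $p_i:=g_1+\dots+g_i$. Define
$$C_j:=\operatorname{conv}\bigcup_{i=0}^jB\bigl(p_i,(T-i)\eta\bigr),\qquad\psi_j(v):=\max_{1\le i\le j}\Bigl\{-\tfrac12\langle g_i,v\rangle+(T-i)(\tau+\eta|v|)\Bigr\}.$$
Let $\sigma_G$ be the indicator function of $C_T$, and let $\pi_G:=\psi_T^\rho$.

These data are admissible. Indeed, $0\in C_T\subset B(0,R)$ because $\sqrt i+(T-i)\eta\le\sqrt T$. Each piece of $\psi_T$ is convex and $1$-Lipschitz, so $\pi_G\in\Pi$ by (M2).

The set $C_T$ is a rotated and slightly rounded copy of the simplex $\{1\ge v_1\ge\dots\ge v_T\ge0\}$. The decreasing radii hide its later vertices from subproblems.

**Theorem 4.1** *For every $\nu\in[0,1]$, the data (4.1) have the following properties.*
1. *Let $G$ be uniformly distributed. A randomized proximal method that makes at most $T-1$ oracle calls, anywhere in $\mathbb R^m$, and solves at most $K$ subproblems returns an $\varepsilon$-solution for $\sigma_G+\pi_G$ with probability at most*
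$$2T(K+T)\exp\Bigl(-\frac{m-T}{512\,T^4}\Bigr).$$
2. *For every $G$ we have $N(\sigma_G,\nu,H,\varepsilon)=O(T^{1/\kappa})$, with an absolute constant.*

The two parts are proved in Sects. 4.2 and 4.3.

**Corollary 4.2** *Fix $\nu$ and constants $c_1,c_2,\kappa'\ge0$. Suppose that, for all admissible data, a randomized proximal method finds an $\varepsilon$-solution with probability at least $1/2$ within $c_1(N+1)^{\kappa'}\Lambda^{c_2}$ oracle calls and $K(m,H,R,\varepsilon)$ subproblems. If $\ln K=o(m)$ as $m\to\infty$ for fixed $H,R,\varepsilon$, then $\kappa'\ge\kappa$.*

*Proof.* For (4.1), $\Lambda=O(\ln T)$. If $\kappa'<\kappa$, then by part (2) the allowed number of calls is below $T$ for large $T$, uniformly in $G$ and $m$. Fix such a $T$ and let $m\to\infty$. By part (1) the success probability tends to zero, a contradiction. ∎

Algorithm 2.5 meets these hypotheses with $\kappa'=\kappa$ and with $K$ independent of $m$. Note also that $(HR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}=\Theta(T)$ for (4.1). So on these instances, proximal methods with subexponentially many subproblems cannot improve on the classical bound by more than a constant factor.

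### 4.2 Lower bound for proximal methods

We prove Theorem 4.1(1). As usual, the rules of the method are assumed measurable. By conditioning on its random choices, we may take it to be deterministic. Call a vector $v$ *$j$-blind* if
$$|\langle g_i,v\rangle|\le\eta|v|\quad\text{for all }i>j.$$
Blindness has three consequences.

**(a)** Let $u$ minimize a finite strictly convex $q$ over $C_j$. Then some $v\in-\partial q(u)$ is an outer normal to $C_j$ at $u$. We call the shortest such $v$ the *normal* of the subproblem. If it is $j$-blind, then for $i>j$
$$\langle v,p_i\rangle+(T-i)\eta|v|\le\langle v,p_j\rangle+(T-j)\eta|v|\le\langle v,u\rangle.$$
So $v$ is also normal to $C_T$ at $u$, and $u$ is the unique minimizer of $\sigma_G+q$.

**(b)** If $v$ is $j$-blind and $j<T$, then at $v$ piece $j+1$ of $\psi_T$ exceeds every later piece by at least $-\eta|v|+(\tau+\eta|v|)=\tau$. Hence $\psi_T=\psi_{j+1}$ on $B(v,\rho)$. By (M3), $\pi_G$ and $\psi_{j+1}^\rho$ have the same value and gradient at $v$.

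**(c)** If $v$ is $j$-blind and $j<T$, then $v$ is not an $\varepsilon$-solution. This is clear for $v\notin C_T$. For $v\in C_T$, the last piece of $\psi_T$ and (M1) give $\pi_G(v)\ge-\eta\sqrt T/2-\rho/2>-1/16$, whereas
$$\theta_*\le\psi_T(p_T)\le-\tfrac12+T(\tau+\eta\sqrt T)\le-\tfrac38.$$

Consider an auxiliary run of the method, with the same budgets. After $j$ oracle calls, its subproblems are solved over $C_j$, and its next call is answered for $\psi_{j+1}^\rho$. (The method may be defined arbitrarily on inconsistent histories.) The *vectors of stage $j$* are the normals of the subproblems solved after exactly $j$ calls, together with the next oracle point or the output. There are at most $K+T$ vectors over all stages.

By induction, each vector $v$ of stage $j$ is a function of $g_1,\dots,g_j$. Given these, each $g_i$ with $i>j$ is uniform on the unit sphere of a space of dimension $m-j$. The spherical cap bound [2, Lem. 2.2] gives
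$$\Pr\bigl(|\langle g_i,v\rangle|>\eta|v|\bigr)\le2e^{-(m-T)\eta^2/2}.$$
By the union bound, outside an event whose probability is at most that stated in the theorem, every vector of every stage $j$ is $j$-blind. In that case (a) and (b) show, step by step, that the true run coincides with the auxiliary one. By (c), its output is not an $\varepsilon$-solution. ∎

### 4.3 A faster method for known $\sigma$

We prove Theorem 4.1(2). Let $\pi\in\Pi$ be arbitrary. We use the phases of Sect. 2.1 with $D:=C_T$, stopping when $5\lambda\le\varepsilon$. Each phase consists of one sweep with a Laplace measure and Procedure 2.2 as the routine, continued until the phase is complete.

In a phase with parameter $\lambda>1/20$, take $\alpha:=1/n$ and $\delta$ from (2.3), where $n$ is the least positive integer with $n^3\delta^2\ge T$. This condition is equivalent to $n^{3+5\nu}\ge T^{1+\nu}(4H/\lambda)^2$. Its right side is at most $2^{16}T^{1+3\nu}/\lambda^2$, and therefore
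$$n\le1+O\bigl((20\lambda)^{-1/4}\,T^{1/\kappa}\bigr).\tag{4.2}$$
Also $\delta\ge1/(160\sqrt{32T})\ge2T\eta$, since $T\ge2^{14}$. So every point of $C_T$ lies within $\delta/2$ of the simplex $\Delta:=\operatorname{conv}\{p_0,\dots,p_T\}$.

We work in the Haar basis of the span of $G$. For $0\le l<\log_2T$, split $\{1,\dots,T\}$ into $2^l$ consecutive blocks of equal length. A block with halves $I',I''$ gives the level $l$ vector
$$(2^l/T)^{1/2}\Bigl(\sum_{i\in I'}g_i-\sum_{i\in I''}g_i\Bigr).$$
Add $p_T/\sqrt T$ to level $0$, and complete these vectors to an orthonormal basis of $\mathbb R^m$. Level $l$ has at most $2^{l+1}$ vectors.

The coefficient of $p_j$ on a block vector vanishes unless the block contains both $j$ and $j+1$. In that case its modulus is at most $\frac12(T/2^l)^{1/2}$. The coefficient on $p_T/\sqrt T$ is at most $\sqrt T$. By convexity, for every $v\in\Delta$,
$$\sum_{i\text{ of level }l}|v_i|\le2(T/2^l)^{1/2}\le16\,bn\,(n/2^l)^{1/2},\qquad b=\delta/8,$$
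and the remaining coordinates of $v$ vanish.

Choose the scales $b_i:=b\max\{1,(n/2^l)^{3/2}\}$ on level $l$, and $b_i:=b$ on the remaining coordinates. Then for all $v\in\Delta$,
$$\sum_i\Bigl(\frac{|v_i|}{b_i}+\ln\frac{b_i}b\Bigr)\le\sum_{2^l\le n}2^l\Bigl(16+3\ln\frac n{2^l}\Bigr)+\sum_{2^l>n}16n\Bigl(\frac n{2^l}\Bigr)^{1/2}=O(n).$$
As long as $P\subset C_T$ is nonempty, some $v\in\Delta$ lies within $\delta/2$ of $P$. By Lemma 2.4(2), the phase is complete after $O(n)$ steps. By Lemma 2.3(3), it makes $O(n)$ oracle calls.

There are $O(\ln T)$ phases, and their parameters $\lambda>1/20$ form a geometric sequence. Summing (4.2) gives $O(\ln T+T^{1/\kappa})=O(T^{1/\kappa})$ calls. ∎

## 5 Modifications

### 5.1 Inexact oracles

Let $\nu=0$. As in [8], suppose that the oracle returns only an affine function $\pi_x$ with
$$\pi_x\le\pi\quad\text{and}\quad\pi_x(x)\ge\pi(x)-\varepsilon_\pi,\tag{5.1}$$
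where $\varepsilon_\pi\ge0$ is unknown and may be large.

**Proposition 5.1** *Let $\nu=0$, and suppose that the oracle satisfies (5.1) with slopes within distance $H$ of every subgradient of $\pi$. Then Algorithm 2.5 stops within the bounds of Theorem 3.3, where $N$ still refers to exact oracles. At termination, $\sigma+\bar\pi\ge\ell$ and*
$$\theta(y)\le\ell+\varepsilon+\varepsilon_\pi\le\theta_*+\varepsilon+\varepsilon_\pi.$$

*Proof.* For $g\in\partial\pi(v)$, we have
$$\pi(v)\le\pi(x)+\langle g,v-x\rangle\le\pi_x(v)+H|v-x|+\varepsilon_\pi.$$
So the upper bound in (1.2) gains the term $\varepsilon_\pi$. That bound was used only to estimate $\theta(y)$, in Lemmas 2.1(1) and 2.3(3). Since $\alpha=1$, the errors do not accumulate, and $\theta(y)\le U+\varepsilon_\pi$ holds throughout. The inequality $\sigma+\bar\pi\ge\ell$ and the counting arguments do not involve $\theta(y)$, so they are unchanged. Finally, $\ell\le\theta_*$ because $\bar\pi\le\pi$. ∎

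### 5.2 Approximate centers

Centroids were used only to obtain (2.4). Any point $z_j$ will do if each halfspace with $z_j$ on its boundary carries at most $2/3$ of the mass of $Q_{j-1}$. Such points can be found with high probability by averaging random samples [3, 13]. This involves a Gaussian measure on an explicit polyhedron, and requires neither oracle calls nor subproblems. We do not estimate the arithmetic cost here, and we make no claim about practical speed.

## 6 Lagrangian relaxation and network flows

The application that motivates [8] is the primal problem
$$f_*:=\inf\{f(A\xi):\xi\in X\},$$
where $A$ is a matrix and $X$ is nonempty, compact and convex. Its dual is (1.1) with $\sigma:=f^*$ and $\pi(u):=\max_{\xi\in X}\langle-A\xi,u\rangle$. Assume that $f$ is convex and Lipschitz on $\mathbb R^m$, so that $C$ is bounded. Take $\nu=0$ and $H\ge\operatorname{diam}AX$.

Let the oracle return $\langle-A\xi,\cdot\rangle$ for an $\varepsilon_\pi$-maximizer $\xi\in X$. Then $\bar\pi=\langle-A\hat\xi,\cdot\rangle$, where $\hat\xi\in X$ is the corresponding convex combination of the oracle's solutions.

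**Proposition 6.1** *Under these assumptions, Algorithm 2.5 stops after $O((N+1)^3\Lambda^4)$ oracle calls with $f(A\hat\xi)\le f_*+\varepsilon+\varepsilon_\pi$.*

*Proof.* All oracle slopes and all subgradients of $\pi$ lie in $-AX$, so Proposition 5.1 applies. Since $f=\sigma^*$,
$$f(A\hat\xi)=-\inf(\sigma+\bar\pi)\le-\ell\le-\theta(y)+\varepsilon+\varepsilon_\pi.$$
Weak duality gives $-\theta(y)\le f_*$. ∎

For multicommodity flows, $A\xi$ is the total arc flow, an oracle call is one round of shortest path computations, and $\hat\xi$ routes all demands. Kleinrock and nonlinear BPR costs have unbounded slopes. They are covered after linear extrapolation beyond a chosen load, and the guarantee then refers to the extrapolated costs.

The functions $\sigma_G$ of Sect. 4 are not separable. So Corollary 4.2 determines the exponent for general $\sigma$, but it does not assert that the cube is necessary for separable arc costs.
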